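\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\eps{\epsilon}
\def\REC{RichardsonEC}

\title{Higher-order error compensation: near-optimal two-way communication\\
for smooth nonconvex optimization with many workers in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error compensation stops compression errors from accumulating, but the workers still evaluate their gradients at a perturbed model. We show that the effect of this perturbation can be cancelled to any order, and that this changes the exponent of the communication cost. We consider $n$ heterogeneous workers with mean-squared smooth stochastic gradients in dimension $d$. The server may send different messages to different workers, and a round is charged for its longest message in each direction. Suppose that the average loss has a Lipschitz $p$-th derivative, and treat the problem constants as fixed. Our algorithm, \REC, reaches expected gradient norm $\eps$ with $\tilde O(d\,\eps^{-1-1/p})$ bits, provided $n\gtrsim\eps^{-2+2/p}$ and $d\gtrsim\eps^{-1+1/p}$. This is $d$ times the iteration count of optimal $p$-th order tensor methods, although only stochastic gradients are used. Up to logarithms, the sample count is that of uncompressed variance reduction. We also prove a lower bound of $\Omega(d\,\eps^{-1-1/p})$ bits. It holds for every randomized protocol in which each of $n\ge2$ workers accesses its loss through at most $Q$ oracle calls, provided $d\gtrsim\eps^{-1-1/p}\log(nQ/\eps)$.
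\end{abstract}

\section{Introduction}
Error compensation stores the part of a message that compression removed and adds it to the next message \citep{seide,stich}. \citet{ecx} asked how best to compress variance reduced algorithms. They found that a signed combination of two past errors cancels what would otherwise build up in the moving average of the gradients. This cancellation concerns the linear part of the algorithm. The model itself is still perturbed, and their analysis charges a gradient error of order $Lr$ for a perturbation of size $r$, where $L$ is the smoothness constant.

This charge is expensive. To find a point with $\|\nabla f(x)\|\le\eps$, it suggests that workers must know the model to accuracy $\eps/L$. The model may travel a distance $\Delta/\eps$, where $\Delta$ is the initial gap, and following it to that accuracy takes about $dL\Delta/\eps^2$ bits on every link. For $L$-smooth losses and random sparsifiers, adding workers does not remove this cost \citep{marinap,tyurin}. Many losses, however, are much smoother. We therefore ask: \textbf{can the compression error be compensated after it has passed through the gradient, and how much communication does this save?} We answer this question for every order of smoothness, up to logarithmic factors, when there are many workers and the dimension is large. Our contributions are the following.
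\begin{itemize}
\item We propose \REC. Each worker holds a few coarse, error compensated copies of the model and takes a signed combination of the gradients at these copies. Assume mean-squared smooth oracles and an $L_p$-Lipschitz $p$-th derivative of the average loss. For any update rule whose steps are bounded and rounded to a fine grid, copies of accuracy $r$ add a gradient error of only
\[
\tilde O\!\left(Lr/\sqrt n\right)+L_pr^p/p!
\]
in place of $Lr$ (Theorem~\ref{thm:general}). The local losses need no similarity and no higher derivatives.
\item Under the same assumptions, the expected two-way cost of reaching $\E\|\nabla f(x)\|\le\eps$ is
\[
\tilde O\!\left(d+\frac{d\,L_p^{1/p}\Delta}{\eps^{1+1/p}}+\frac{d\,L\Delta}{\sqrt n\,\eps^2}+\frac{L\Delta}{\eps^2}\right)
\]
bits, and the linear speedup of variance reduction is retained (Corollary~\ref{cor:rate}). For uniformly analytic losses, the second term becomes proportional to $d\Delta/\eps$ (Corollary~\ref{cor:analytic}).
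\item In high dimension, every protocol whose workers use their losses through subexponentially many oracle calls needs $\Omega(d\Delta\min\{L\eps^{-2},L_p^{1/p}\eps^{-1-1/p}\})$ bits (Theorem~\ref{thm:lower}). This holds with exact gradients, a free uplink and arbitrary encodings.
\end{itemize}
Our cost measures transmission time on parallel links. We do not reduce the number of rounds.

\section{Related Works}
\paragraph{Variance Reduced and Higher-Order Optimization.}
SPIDER \citep{spider} and STORM \citep{storm} use $\tilde O(\eps^{-3})$ samples, which is optimal under mean-squared smoothness \citep{arjevani}. IGT \citep{igt,nigt} and its multi-point extension \citep{he} use higher smoothness to cancel the lag of a moving average. Methods with access to $p$ derivatives need $\Theta(\eps^{-1-1/p})$ iterations \citep{birgin,carmon1}. Gradient methods attain $\tilde O(\eps^{-7/4})$ for $p=2$ and $\tilde O(\eps^{-5/3})$ for $p=3$ \citep{guilty}. Deterministic gradient methods cannot beat $\eps^{-8/5}$ for any $p$ \citep{carmon2}. Hence, for $p\ge2$, no such method reaches our cost by exchanging one full vector per gradient.

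\paragraph{Communication Efficient Optimization.}
DoubleSqueeze \citep{doublesqueeze} compensates errors in both directions, and \citet{neolithic} obtain nearly optimal round counts for worst-case compressors. MARINA \citep{marina} reduces the uplink cost by a factor $\sqrt n$, but not the downlink cost. The closest works use worker-specific downlink messages \citep{mcm,marinap,begunov}. The bounds of \citet{marinap} and \citet{begunov} contain a term $dL_A\Delta/\eps^2$ that does not decrease with $n$. Here $L_A$ measures how the Hessians vary over the whole space and across workers. Under our assumptions it can be of order $L$ for every $p$. The downlink lower bounds of \citet{marinap} and \citet{tyurin} restrict both the algorithm and the compressor. Table~\ref{tab} compares the costs.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & Smoothness & Cost\\
\midrule
\citet{marinap,begunov} & $L_A\asymp L$ & $d\eps^{-2}$\\
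Full vectors with \citet{guilty} & $p=2$;\quad $p=3$ & $d\eps^{-7/4}$;\quad $d\eps^{-5/3}$\\
Full tensors with \citet{birgin} & any $p$ & $d^p\eps^{-1-1/p}$\\
\midrule
\REC & any $p$ & $d\eps^{-1-1/p}$\\
\REC & uniformly analytic & $d\eps^{-1}$\\
Lower bound (oracle access) & any $p$ & $d\eps^{-1-1/p}$\\
\bottomrule
\end{tabular}
\caption{Two-way cost for large $n$ and $d$, omitting logarithms and problem constants.}\label{tab}
\end{table}

\paragraph{Origin of the Techniques.}
A random initial error buffer is a form of subtractive dither \citep{schuchman}. \citet{mcm} and \citet{hegazy} interpret model compression as randomized smoothing. Our signed weights are those of Richardson extrapolation, and play the role of the higher-order kernels of \citet{polyak}. The uplink combines QSGD \citep{qsgd} with nested, tree-based variance reduction \citep{snvrg,arora}. The lower bound uses a randomly rotated chain \citep{carmon1} split between two groups of workers \citep{shamir}. Two steps are new, to our knowledge. First, a single dither per copy suffices for a whole adaptive run, even with short messages. Second, we build a chain in which a weakly correlated guess of the current direction reveals nothing to the workers who need that direction.

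\section{Algorithm Design}
\subsection{Background}
We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\R^d$, starting from $x_0=0$. Worker $i$ draws independent samples $\xi$ and may evaluate a stochastic gradient $g_i(\cdot\,;\xi)$ of $f_i$ at two points per sample. Each evaluation is one oracle call.

A \emph{protocol} runs in rounds and may use shared randomness. In a round, the server sends a bit string to each worker. Each worker then makes oracle calls and returns a bit string. The \emph{cost} is
\[
\sum_{\text{rounds}}\Big(1+\max_i\,\text{bits sent to worker }i+\max_i\,\text{bits sent by worker }i\Big).
\]
The \emph{downlink cost} omits the last term. This is the parallel-link model of \citet{tyurin}, with bits in place of coordinates.

Let $C_s[y]=s\lfloor y/s+\frac12\rfloor$ round each coordinate to a multiple of $s$. Error compensation applied to the model increments reads
\begin{equation}\label{eq:ec}
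q_t=C_s[x_t-x_{t-1}+\delta_{t-1}],\qquad
\delta_t=x_t-x_{t-1}+\delta_{t-1}-q_t,\qquad
w_t=w_{t-1}+q_t .
\end{equation}
The server sends $q_t$, and the worker holds the copy $w_t=x_t-\delta_t$. With $s\approx r/\sqrt d$, the copy has accuracy $r$, and a step of length $\eta$ typically changes at most about $d\eta/r$ of its coordinates. We thus want $r$ as large as possible.

\subsection{Proposed \REC}
\paragraph{Cancelling the error.}
Draw $\delta_0$ uniformly from $[-s/2,s/2)^d$. Then $\delta_t$ depends on the trajectory only through $x_t$, and it is uniform for each fixed value of $x_t$. Averaging over workers with independent buffers therefore gives the gradient of a smoothed loss. The smoothing bias can be removed by combining several values of $s$. Let
\begin{equation}\label{eq:weights}
m=\lceil p/2\rceil,\qquad s_j=\frac{j\,r}{m\sqrt d},\qquad
c_j=2(-1)^{j+1}\binom{2m}{m+j}\Big/\binom{2m}{m},\qquad j=1,\dots,m.
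\end{equation}
Note that $|c_j|\le2$. Worker $i$ keeps a copy $w^{ij}_t$ for each $s_j$ and gives its gradient the weight $c_j$. For $p=3,4$ the weights are $(4/3,-1/3)$.

\paragraph{Message lengths.}
Fix a step bound $\eta>0$, a horizon $T$, a batch parameter $b\ge1$, and a compression factor $M=2^k$ with $k\in\Z$. Set $r=M\eta$. With $L,\sigma,G$ as in Assumption~\ref{ass:main} below, put
\[
\nu=\frac{\sigma}{L\eta},\qquad
\Lambda=\Big\lceil\log_2\Big(100\,dnpT\Big(1+\frac{G+\sigma}{L\eta}\Big)\Big)\Big\rceil .
\]
For $t\ge1$, let $2^{\ell(t)}$ be the largest power of two dividing $t$, and let $t^-=t-2^{\ell(t)}$. Define
\[
\beta_t=\frac{2^{\ell(t)}}M,\quad
b_t=1+\Big\lfloor\frac bn\min\{4^{\ell(t)},\nu^2\}\Big\rfloor,\qquad
\beta_0=1+\frac{G+\sigma+L\eta}{Lr},\quad
b_0=1+\Big\lfloor\frac{b\nu^2}n\Big\rfloor .
\]
Step $t$ is \emph{full} if $\beta_t\ge1$ and \emph{partial} otherwise. The full steps are the multiples of $\bar M=\max\{M,1\}$. At a partial step, a copy \emph{overflows} if its message satisfies
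\[
\|q_t\|_1/s_j>B_t:=4m\Lambda d\beta_t .
\]
The message is then replaced by zero, so the whole increment stays in the error buffer.

\paragraph{Uplink quantizer.}
Given $y\in\R^d$, let $\rho$ be the least positive multiple of $L\eta$ with $\rho\ge\|y\|$. The vector $U_\beta[y]$ rounds each coordinate of $y$, independently and without bias, to an adjacent multiple of $\rho/(\beta\sqrt d)$. The worker sends the integer $\rho/(L\eta)$ and the integer vector of multipliers.

\paragraph{Update rule.}
An update rule is \emph{admissible} if $x_t\in\frac{\eta}{4\sqrt d}\Z^d$ and $\|x_{t+1}-x_t\|\le\eta$ for all $t$. It may depend arbitrarily on what the server has seen, including the error buffers. Algorithm~\ref{alg} gives the whole method.

\begin{algorithm}[ht]
\caption{\REC\ for a general update rule}\label{alg}
\begin{algorithmic}[1]
\STATE Using shared randomness, draw $\delta^{ij}_0$ uniformly from $[-s_j/2,s_j/2)^d$, independently for $i\le n$ and $j\le m$. Worker $i$ sets $w_0^{ij}=-\delta_0^{ij}$.
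\FOR{$t=0,\dots,T-1$}
\STATE \textbf{Server}, if $t\ge1$, for all $i,j$: compute $q_t^{ij}=C_{s_j}[x_t-x_{t-1}+\delta_{t-1}^{ij}]$ and replace it by $0$ on overflow. Send it to worker $i$ and set $\delta_t^{ij}=x_t-x_{t-1}+\delta_{t-1}^{ij}-q_t^{ij}$.
\STATE \textbf{Worker $i$}: if $t\ge1$, set $w_t^{ij}=w_{t-1}^{ij}+q_t^{ij}$. With fresh samples $\xi_{jk}$, compute
\[
y_t^i=\frac1{b_t}\sum_{k=1}^{b_t}\sum_{j=1}^mc_j\big(g_i(w_t^{ij};\xi_{jk})-g_i(w_{t^-}^{ij};\xi_{jk})\big),
\]
omitting the subtracted term if $t=0$. Send $U_{\beta_t}[y^i_t]$.
\STATE \textbf{Server}: set $v_t=v_{t^-}+\frac1n\sum_iU_{\beta_t}[y_t^i]$, omitting $v_{t^-}$ if $t=0$. Choose $x_{t+1}$ by an admissible rule.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $\|\cdot\|$ for the Euclidean norm and the induced norm of tensors, and $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$. From here on, $\lesssim$ hides absolute constants and $\tilde O$ hides a fixed polynomial in $p$ and $\Lambda$.

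\section{Theoretical Analysis}
We first bound the error of $v_t$ for all admissible rules. We then derive communication costs for specific smoothness classes, and finally give the lower bound. All proofs are in the supplementary part.

\subsection{Guarantee for General Update Rules}
\begin{assumption}\label{ass:main}
We have $f(0)-\inf f\le\Delta$. For all $i,x,y$, we have $\|\nabla f_i(0)\|\le G$, $\E g_i(x;\xi)=\nabla f_i(x)$, and
\[
\E\|g_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2,\qquad
\E\|g_i(x;\xi)-g_i(y;\xi)\|^2\le L^2\|x-y\|^2 .
\]
\end{assumption}
\begin{assumption}\label{ass:p}
For an integer $p\ge1$, the $p$-th derivative of the average $f$ is $L_p$-Lipschitz.
\end{assumption}
Assumption~\ref{ass:main} makes every $\nabla f_i$ $L$-Lipschitz, so it implies Assumption~\ref{ass:p} with $p=1$ and $L_1=L$. The constant $G$ enters only through the logarithm $\Lambda$.

\begin{theorem}\label{thm:general}
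Let Assumptions~\ref{ass:main} and~\ref{ass:p} hold and let $M\le\min\{d,\sqrt n\}$. There is an absolute constant $C\ge1$ such that, for every admissible rule and every $t<T$,
\[
\|v_t-\nabla f(x_t)\|_{L^2}\le
\underbrace{C\sqrt{\frac{m\Lambda}b}\,L\eta}_{\text{sampling}}
+\underbrace{Cm^{3/2}\Lambda\frac{Lr}{\sqrt n}+\frac{L_pr^p}{p!}}_{\text{compression}} .
\]
The expected cost is at most $Cm^2\Lambda^3d\,(1+T/M)$. Each worker draws at most $m\big(T+\frac bn(\nu^2+4T\nu)\big)$ samples.
\end{theorem}
Since $T/M=T\eta/r$, the cost is $\tilde O(d)$ bits for each distance $r$ that the model is allowed to travel.

\subsection{Communication Cost for Different Smoothness Classes}
We use the normalized rule
\begin{equation}\label{eq:rule}
x_{t+1}=x_t-C_{\eta/(4\sqrt d)}\Big[\frac{\eta\,v_t}{2\|v_t\|}\Big],
\end{equation}
with no move if $v_t=0$. The output $\hat x$ is drawn uniformly from $x_0,\dots,x_{T-1}$.

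\subsubsection{Lipschitz $p$-th Derivative}
\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{ass:main} and~\ref{ass:p} hold and let $\eps^2\le L\Delta$. With rule~\eqref{eq:rule} and the parameters in~\eqref{eq:params}, we have $\E\|\nabla f(\hat x)\|\le\eps$. The expected cost is
\[
\tilde O\left(d+\frac{d\Delta}{\eps}\Big(\frac{L_p}{p!\,\eps}\Big)^{1/p}+\frac{dL\Delta}{\sqrt n\,\eps^2}+\frac{L\Delta}{\eps^2}\right),
\]
and each worker makes
$\tilde O\big(\frac{L\Delta\sigma}{n\eps^3}+\frac{\sigma^2}{n\eps^2}+\frac{L\Delta}{\eps^2}\big)$
oracle calls.
\end{corollary}
Up to the hidden factors, the number of calls is that of uncompressed SPIDER with its batches split among $n$ workers.

\subsubsection{Uniformly Analytic Losses}
The hidden factors are polynomial in $p$, so the order of compensation may grow with the accuracy.
\begin{corollary}\label{cor:analytic}
Let Assumption~\ref{ass:main} hold and let $\eps^2\le L\Delta$. Suppose Assumption~\ref{ass:p} holds for every $p$ with $L_p=A\,p!/R_0^p$. For $p=\lceil\ln(2+A/\eps)\rceil$, the expected cost in Corollary~\ref{cor:rate} is
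\[
\tilde O\left(d+\frac{d\Delta}{R_0\,\eps}+\frac{dL\Delta}{\sqrt n\,\eps^2}+\frac{L\Delta}{\eps^2}\right).
\]
\end{corollary}
By Cauchy's estimate, this condition holds, for example, for linear classification with the sigmoid loss and bounded features.

\subsection{Lower Bound}
\begin{theorem}\label{thm:lower}
For every $p\ge1$ there is a constant $A_p$ with the following property. Let
\[
N=\Delta\min\big\{L\eps^{-2},\;L_p^{1/p}\eps^{-1-1/p}\big\},
\]
and suppose that $N\ge A_p$, $n\ge2$, $G\ge72\eps$, $Q\ge1$ and $d\ge A_pN\ln(nQN)$. Consider any protocol in which each worker accesses its loss only through at most $Q$ oracle calls. If its output satisfies $\E\|\nabla f(\hat x)\|\le\eps$ on all problems obeying Assumptions~\ref{ass:main} and~\ref{ass:p} with exact gradients, then on one of these problems its expected downlink cost is at least $dN/A_p$.
\end{theorem}
Local steps are allowed, and the query points and messages are arbitrary. The proof also applies if a call returns the value and all derivatives of $f_i$.

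\begin{corollary}\label{cor:tight}
Fix $p$ and suppose that $\chi:=L/(L_p^{1/p}\eps^{1-1/p})\ge1$. Assume the conditions of Theorem~\ref{thm:lower}, with $Q$ at least the number of calls in Corollary~\ref{cor:rate}. If $n\ge\chi^2$ and $d\ge\chi$, then the least worst-case expected cost of reaching $\E\|\nabla f(\hat x)\|\le\eps$ with $Q$ calls per worker is
\[
\tilde\Theta\big(d\,\Delta\,L_p^{1/p}\,\eps^{-1-1/p}\big).
\]
\end{corollary}

\section{Conclusion and Remarks}
With many workers and in high dimension, the two-way communication cost of smooth nonconvex optimization is, up to logarithms, $d$ times the iteration complexity of tensor methods. Error compensation with random initial buffers and signed weights attains it from stochastic gradients alone.

We do not claim that the term $dL\Delta/(\sqrt n\eps^2)$ is optimal when $n<\chi^2$. The lower bound does not cover analytic losses, or workers that are given a full description of their losses. The algorithm needs the problem constants, shared randomness and a separate downlink to each worker, and we have not tested it experimentally.

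\newpage
\appendix
\noindent{\huge Supplementary}

\medskip
We first put the downlink recursion in closed form, then prove the two theorems, and finally the corollaries. We use three standard facts.
\begin{itemize}
\item[(F1)] If $Y$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\P(|Y-\E Y|\ge u)\le2e^{-u^2/(2\lambda^2)}$ \citep[Theorem~5.6]{blm}. Integrating the union bound, $J$ such variables satisfy $\E\max(Y-\E Y)^2\le2\lambda^2(\ln(2J)+1)$, whatever their joint law.
\item[(F2)] If $u$ is uniform on the unit sphere of $\R^D$ and $e$ is a unit vector, then $\P(\langle u,e\rangle\ge\tau)\le e^{-D\tau^2/2}$ for $\tau\ge0$ \citep[Lemma~2.2]{ball}.
\item[(F3)] If $k$ rounds the coordinates of $y\in\R^d$ to adjacent integers, independently and without bias, then $\E e^{\|k\|_1}\le e^{2\|y\|_1}$. Indeed, for $\theta=|y_a|$ we have $\E e^{|k_a|}=e^{\lfloor\theta\rfloor}(1+(e-1)(\theta-\lfloor\theta\rfloor))\le e^{2\theta}$.
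\end{itemize}

\section{Updating Rule of \REC}
For each copy $(i,j)$, define
\[
w^{ij}(x)=C_{s_j}[x+\delta_0^{ij}]-\delta_0^{ij},\qquad \delta^{ij}(x)=x-w^{ij}(x).
\]
Then $\delta^{ij}(x)\in[-s_j/2,s_j/2)^d$, so $\|\delta^{ij}(x)\|\le r/2$. We drop the indices when discussing a single copy.

\begin{lemma}\label{lem:closed}
\begin{enumerate}
\item[(a)] Before the overflow test, $q_t=w(x_t)-w_{t-1}$. Hence $w_t=w(x_{t'})$, where $t'\le t$ is the last step at which the copy did not overflow.
\item[(b)] For fixed $x$, the vectors $\delta^{ij}(x)$ are independent and uniform on their cubes.
\item[(c)] For fixed $x,y$, the integer vector $k=(w(x)-w(y))/s$ satisfies $\E e^{\|k\|_1}\le e^{2\|x-y\|_1/s}$. For every value of $\delta_0$, we have $\|w(x)-w(y)\|^2\le\|x-y\|^2+2s^2\|k\|_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction, $\delta_t=x_t-w_t$ and $w_t+\delta_0\in s\Z^d$. Therefore
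\[
q_t=C_s[x_t-w_{t-1}]=C_s[x_t+\delta_0]-(w_{t-1}+\delta_0).
\]
Together with $w_0=w(0)$, this gives (a). Part (b) holds because $\delta(x)$ is $x+\delta_0$ reduced modulo $s$.

For (c), we have $sk=C_s[x-y+\delta(y)]$ with $\delta(y)$ uniform. Thus $k$ is an independent unbiased rounding of $(x-y)/s$, and (F3) applies. Finally, $\|\delta(x)-\delta(y)\|_\infty\le s$ gives
\[
\|sk\|^2=\langle sk,x-y\rangle-\langle sk,\delta(x)-\delta(y)\rangle
\le\tfrac12\|sk\|^2+\tfrac12\|x-y\|^2+s^2\|k\|_1.\qedhere
\]
\end{proof}

\section{Proof of Theorems}
\subsection{Proof of Theorem~\ref{thm:general}}
The iterates depend on the buffers, so we need bounds that are uniform over
\[
X=\Big\{x\in\tfrac{\eta}{4\sqrt d}\Z^d:\ \|x\|\le T\eta\Big\}.
\]
The grid cubes centered at these points are disjoint and lie in the ball of radius $(T+\frac18)\eta$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $|X|\le(20T)^d$. Define
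\[
h(x)=\frac1n\sum_{i,j}c_j\nabla f_i(w^{ij}(x)),\qquad
\bar h_t=\frac1n\sum_{i,j}c_j\nabla f_i(w^{ij}_t).
\]

\begin{lemma}\label{lem:uniform}
$\displaystyle\Big\|\max_{x\in X}\|h(x)-\nabla f(x)\|\Big\|_{L^2}\le4\sqrt{m\Lambda}\,\frac{Lr}{\sqrt n}+\frac{L_pr^p}{p!}$.
\end{lemma}
\begin{proof}
\emph{The mean.} Let $U$ be uniform on $[-s_1/2,s_1/2]^d$. By Lemma~\ref{lem:closed}(b) and symmetry,
\[
\E h(x)=\E\sum_jc_j\,\frac{\nabla f(x+jU)+\nabla f(x-jU)}2 .
\]
Every polynomial $P$ of degree below $2m$ satisfies $\sum_{j=-m}^m(-1)^j\binom{2m}{m+j}P(j)=0$. Equivalently, $P(0)=\sum_{j\ge1}c_j(P(j)+P(-j))/2$. Apply this to the Taylor polynomial of degree $p-1$ of $\tau\mapsto\nabla f(x+\tau U)$. Its remainder at $\tau=\pm j$ is at most $L_p(r/2)^p/p!$. Since $\sum_j|c_j|\le2m\le2^p$,
\[
\|\E h(x)-\nabla f(x)\|\le L_pr^p/p! .
\]

\emph{The fluctuation.} Fix $x$ and a unit vector $e$. In law, $\delta^{ij}(x)=s_j(\Phi(z^{ij})-\frac12)$. Here the $z^{ij}$ are independent standard Gaussian vectors, and the Gaussian distribution function $\Phi$ acts on each coordinate. So $\langle e,h(x)\rangle$ is a $\lambda$-Lipschitz function of $(z^{ij})$, with
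\[
\lambda^2=\sum_{i,j}\frac{c_j^2L^2s_j^2}{2\pi n^2}\le\frac{mL^2r^2}{nd}.
\]
Let $e$ range over a $\frac12$-net of the sphere of size at most $5^d$. The norm of any vector is at most twice its largest inner product with the net. By (F1), applied to at most $(100T)^d$ pairs $(x,e)$,
\[
\E\max_{x\in X}\|h(x)-\E h(x)\|^2\le8\lambda^2\big(d\ln(100T)+2\big)\le16m\Lambda L^2r^2/n.\qedhere
\]
\end{proof}

An adaptive trajectory can make a particular copy overflow. The next lemma shows that it cannot do so for many copies at once. Put $\bar\beta_t=\max\{\beta_t,\beta_t^2\}$ and, for $t\ge1$,
\[
D_t^2=\frac1{nm}\sum_{i,j}\E\|w_t^{ij}-w_{t^-}^{ij}\|^2 .
\]

\begin{lemma}\label{lem:overflow}
For all $t<T$, we have $\|\bar h_t-h(x_t)\|_{L^2}\le12\Lambda Lr/\sqrt n$. At a full step $t\ge1$, we have $D_t^2\le4\beta_t^2r^2$. At a partial step, we have $D_t^2\le21m\Lambda\beta_tr^2$.
\end{lemma}
\begin{proof}
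There is no overflow at a full step, so $\bar h_t=h(x_t)$ there. If $t\ge1$ is full, then so is $t^-$, and $\|w_t-w_{t^-}\|\le\beta_tr+r\le2\beta_tr$. It remains to treat partial steps.

\emph{Counting long messages.} Fix $l\ge0$ with $\beta=2^l/M<1$, and let $B=4m\Lambda d\beta$. For $x,y\in X$ with $\|x-y\|\le\beta r$, let $Z(x,y)$ count the copies with $\|w^{ij}(x)-w^{ij}(y)\|_1>s_jB$. We have $\|x-y\|_1/s_j\le md\beta\le B/4$. By Lemma~\ref{lem:closed}(c), each copy is counted with probability at most $e^{-B/2}$, independently of the others. Since $M\le d$, we also have $B/4\ge\Lambda\ge\ln(nm)$. Hence
\[
\E e^{BZ(x,y)/4}\le(1+e^{-B/4})^{nm}\le e .
\]
Let $Z_l$ be the maximum of $Z(x,y)$ over all such pairs. A union bound gives
\[
\P\big(BZ_l/4>2\ln|X|+1+u\big)\le e^{-u}\qquad(u\ge0).
\]
Thus $\|BZ_l/4\|_{L^2}\le2d\Lambda+1+\sqrt2\le3d\Lambda$, and $\|Z_l\|_{L^2}\le3M/2^l$. There are at most $\Lambda$ such values of $l$, so
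\begin{equation}\label{eq:Z}
Z_*:=\sum_l2^lZ_l\qquad\text{satisfies}\qquad\|Z_*\|_{L^2}\le3\Lambda M .
\end{equation}

\emph{Exceptional copies.} Set $\mathcal B_t=\emptyset$ at full steps. At a partial step, let $\mathcal B_t$ consist of $\mathcal B_{t^-}$ and all copies with
\[
\|w^{ij}(x_t)-w^{ij}(x_{t'})\|_1>s_jB_t\qquad\text{for some }t'\in[t^-,t).
\]
At most $2^{\ell(t)}Z_{\ell(t)}$ copies are added. The value of $\ell$ strictly increases along $t,t^-,(t^-)^-,\dots$, so $|\mathcal B_t|\le Z_*$.

A copy outside $\mathcal B_t$ has $w_t=w(x_t)$. Indeed, by induction $w_{t^-}=w(x_{t^-})$. By Lemma~\ref{lem:closed}(a), $w_{t-1}=w(x_{t'})$ for some $t'\in[t^-,t)$, so there is no overflow at $t$. For such a copy, Lemma~\ref{lem:closed}(c) gives
\[
\|w_t-w_{t^-}\|^2\le\beta_t^2r^2+2B_tr^2/d\le9m\Lambda\beta_tr^2 .
\]
For an arbitrary copy, each of $w_t$, $w_{t^-}$ and $w(x_t)$ equals $w(x_\tau)$ for some $\tau$ between the last full step and $t$. These iterates are within $M\eta=r$ of each other, so the three points are within $2r$ of each other.

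Consequently $\|\bar h_t-h(x_t)\|\le4LrZ_*/n$. The first claim follows from~\eqref{eq:Z} and $M\le\sqrt n$. Since $M/n\le1/M\le\beta_t$, we also obtain
\[
D_t^2\le9m\Lambda\beta_tr^2+4r^2\,\E Z_*/n\le21m\Lambda\beta_tr^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Error.} Let
\[
e_t=\frac1n\sum_iU_{\beta_t}[y_t^i]-(\bar h_t-\bar h_{t^-}),
\]
omitting $\bar h_{t^-}$ if $t=0$. Condition on the buffers and on everything before the samples of step $t$. Then $e_t$ is an average of $n$ independent centered vectors. Its variance has a quantization part and a sampling part.

Rounding a number $\theta$ without bias to a grid of width $\gamma$ has variance at most $\min\{\gamma|\theta|,\gamma^2\}$. Hence $U_{\beta_t}$ has variance at most $\rho^2/\bar\beta_t$, where $\rho\le\|y\|+L\eta$. For $t\ge1$, we have $\frac1n\sum_i\E\|y_t^i\|^2\le4m^2L^2D_t^2$. For $t=0$, we have $\|y_0^i\|_{L^2}\le2m(G+Lr/2+\sigma)\le2m\beta_0Lr$. In both cases $L\eta\le\beta_tLr$, so Lemma~\ref{lem:overflow} yields
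\begin{equation}\label{eq:rho}
\frac1n\sum_i\E(\rho_t^i)^2\lesssim m^3\Lambda\bar\beta_tL^2r^2 .
\end{equation}
The quantization part of $\E\|e_t\|^2$ is therefore $\lesssim m^3\Lambda L^2r^2/n$.

For $t\ge1$, the sampling part is at most $4m\min\{L^2D_t^2,4\sigma^2\}/(nb_t)$. At a partial step this is $\lesssim m^2\Lambda L^2r^2/n$. At a full step it is at most
\[
\frac{16mL^2\eta^2\min\{4^{\ell(t)},\nu^2\}}{nb_t}\le\frac{16mL^2\eta^2}b .
\]
For $t=0$ it is at most $4m\sigma^2/(nb_0)\le4mL^2\eta^2/b$.

Now $v_t-\bar h_t$ is the sum of $e_\tau$ over $\tau=t,t^-,(t^-)^-,\dots,0$. This is a deterministic set of at most $\Lambda$ indices, and the $e_\tau$ are martingale differences. Thus
\[
\E\|v_t-\bar h_t\|^2\lesssim m^3\Lambda^2L^2r^2/n+m\Lambda L^2\eta^2/b .
\]
Since $x_t\in X$, Lemmas~\ref{lem:uniform} and~\ref{lem:overflow} and the triangle inequality give the error bound.

\emph{Cost.} An integer vector $k$ can be sent as a list of $\|k\|_1$ signed coordinate indices and an end mark. This takes $O(\Lambda(\|k\|_1+1))$ bits. We use this code for the downlink, and for the uplink at partial steps. The integer $\rho/(L\eta)$ has a self-delimiting code of length at most $1+2\log_2(\rho/(L\eta))$. By Jensen's inequality and~\eqref{eq:rho}, the expected maximum of this length over the workers is at most
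\[
1+\log_2\sum_i\E(\rho_t^i)^2/(L\eta)^2\lesssim\Lambda .
\]

At a partial step, $d\beta_t\ge1$. The downlink takes $O(m\Lambda B_t)$ bits. By (F3), the uplink multipliers satisfy $\E\max_i\|k^i\|_1\le2d\beta_t+\ln n$. So the step costs $O(m^2\Lambda^2d\beta_t)$ in expectation. At most $T/2^l$ steps have $\ell(t)=l$, so the sum of $\beta_t$ over the partial steps is at most $\Lambda T/M$.

At a full step $t\ge1$, each copy was last updated at most $\bar M$ steps earlier. Hence
\[
\|q_t^{ij}\|_1/s_j\le md\bar M/M+d .
\]
Each uplink multiplier has magnitude at most $\beta_t\sqrt d+1$. Sending them coordinate by coordinate takes $O(d\Lambda\bar M/M)$ bits, also at $t=0$. So a full step costs $O(m^2\Lambda d\bar M/M)$ in expectation. There are at most $1+T/\bar M$ full steps, and $(1+T/\bar M)\bar M/M\le1+2T/M$. Adding the two kinds of steps proves the cost bound.

\emph{Samples.} Each worker draws $m\sum_tb_t$ samples, and
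\[
\sum_{t<T}b_t\le T+\frac bn\Big(\nu^2+T\sum_{l\ge0}\min\{2^l,\nu^22^{-l}\}\Big)\le T+\frac bn(\nu^2+4T\nu).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
The hard loss has $K$ hidden directions, which odd and even workers discover in turn. To uncover the next direction, a worker needs a point with constant correlation with the current one. Until then its own oracle says nothing about the current direction, so it must receive $\Omega(d)$ bits.

\paragraph{Construction.}
Fix a $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $0\le S'\le2$. Let $a=1/2000$ and
\begin{align*}
\psi(t)&=1-S(8t-1),&\varphi(t)&=\int_{-\infty}^tS(\tau/a-1)\,d\tau,\\
W(t)&=t^2/2-\varphi(t),&\omega(t)&=3a\,\psi(t)\int_{-\infty}^tS(2\tau/a+2)\big(1-S(\tau/a-2)\big)\,d\tau .
\end{align*}
These functions have the following properties.
\begin{itemize}
\item $\psi=1$ on $(-\infty,\frac18]$, $\psi=0$ on $[\frac14,\infty)$, and $|\psi'|\le16$.
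\item $\varphi(t)=0$ and $W'(t)=t$ for $t\le a$, while $W'(t)=t-1$ for $t\ge2a$. Everywhere, $W'(t)\le t$ and $|W''|\le2/a$.
\item $0\le\omega\le12a^2$, and $\omega$ vanishes outside $[-a,\frac14]$. Moreover $\omega'\ge0$ on $(-\infty,\frac18]$, $\omega'=3a$ on $[-a/2,2a]$, and $-192a^2\le\omega'\le3a$ everywhere.
\end{itemize}
Checking the intervals $(-\infty,-a/2]$, $[-a/2,2a]$ and $[2a,\frac14]$ separately gives
\begin{equation}\label{eq:push}
W'(t)-\omega'(t)\le-a/2\qquad\text{for all }t\le\tfrac14 .
\end{equation}

Let $2\le K\le d/2$, and let $u_1,\dots,u_K$ be a uniformly random orthonormal system in $\R^d$. Write $z_j=\langle u_j,x\rangle$, and let $\Pi_k$ project onto the orthogonal complement of $u_1,\dots,u_k$. For $j\le k\le K$, define
\[
P_j^{(k)}(x)=\|\Pi_kx\|^2+\sum_{l<j}(z_l-1)^2+\sum_{j<l\le k}W'(z_l)^2,\qquad
H_j^{(k)}(x)=\varphi(z_j)+\omega(z_j)\,\psi\big(P_j^{(k)}(x)\big).
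\]
Let $R=21\sqrt K$ and $\zeta(x)=\psi(\|x\|^2/(8R^2))$. Then $\zeta=1$ for $\|x\|\le R$ and $\zeta=0$ for $\|x\|\ge\sqrt2R$. Let $\lambda_i\le3$ be $n$ divided by the number of workers with the same parity as $i$. Set
\[
F_i^{(k)}(x)=\tfrac12\|x\|^2-\lambda_i\,\zeta(x)\sum_{j\le k,\ j\equiv i\ (\mathrm{mod}\ 2)}H_j^{(k)}(x).
\]
This function depends only on $u_1,\dots,u_k$. Before scaling, the local losses are $F_i=F_i^{(K)}$. Their average is $F=\frac12\|x\|^2-\zeta\sum_jH_j^{(K)}$.

\begin{lemma}\label{lem:hard}
\begin{enumerate}
\item[(a)] For each $q\ge2$, $\|\nabla^qF_i\|\le\Gamma_q$, where $\Gamma_q\ge1$ depends only on $q$.
\item[(b)] $F(0)-\inf F\le K$ and $\|\nabla F_i(0)\|\le9a$.
\item[(c)] If $\|x\|\ge R$ or $z_K\le\frac14$, then $\|\nabla F(x)\|\ge a/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the superscript $(K)$. The function $P_j$ does not depend on $z_j$, and $\|\nabla P_j\|\le(4/a)\sqrt{P_j}$. Hence
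\begin{equation}\label{eq:bump}
\|\omega(z_j)\psi'(P_j)\nabla P_j\|\le768a\sqrt{P_j}\le\tfrac12\sqrt{P_j}.
\end{equation}
On the support of the $j$-th bump $\omega(z_j)\psi(P_j)$, we have $z_j\le\frac14$ and $P_j\le\frac14$. The latter forces $z_l\ge\frac12$ for $l<j$. So the bumps have disjoint supports.

For $q\ge2$, the $q$-th derivative of a sum $\sum_l\phi_l(z_l)$ has norm at most $\max_l|\phi_l^{(q)}(z_l)|$. On the support of bump $j$, we have $|W'(z_l)|\le\frac12$ for $l>j$. So every derivative of $P_j$, and hence of the bump, is bounded there by a constant depending only on its order. Therefore the sum $H$ of any subset of the $H_j$ satisfies
\[
0\le H\le\sqrt K\|x\|+1,\qquad\|\nabla H\|\le2\sqrt K,\qquad\|\nabla^qH\|=O_q(1)\quad(q\ge2).
\]
Also $\|\nabla^q\zeta\|=O_q(R^{-q})$, and $H\le3R\sqrt K$ on the support of $\zeta$. The Leibniz rule now gives (a).

For (b), we have $F(0)\le0$ and $F\ge\frac12\|x\|^2-\sqrt K\|x\|-1\ge-K$. At the origin, $\nabla H_1=3au_1$ and all other $\nabla H_j$ vanish.

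For (c), the bound $\|\nabla\zeta\|\le6/R$ gives $\|\nabla(\zeta H)\|\le20\sqrt K$. So $\|\nabla F(x)\|\ge1$ when $\|x\|\ge R$. Otherwise, let $j$ be the first index with $z_j\le\frac14$. All bumps except possibly the $j$-th vanish near $x$, so locally
\[
F=\tfrac12\|\Pi_Kx\|^2+\sum_lW(z_l)-\omega(z_j)\psi(P_j).
\]
If $P_j\le\frac18$, then $\langle u_j,\nabla F\rangle=W'(z_j)-\omega'(z_j)\le-a/2$ by~\eqref{eq:push}. Suppose instead that $P_j>\frac18$. Since $W'(z_l)=z_l-1$ for $l<j$, the vector $\Pi_Kx+\sum_{l\ne j}W'(z_l)u_l$ has norm $\sqrt{P_j}$. By~\eqref{eq:bump}, the part of $\nabla F$ orthogonal to $u_j$ has norm at least $\frac12\sqrt{P_j}>a/2$.
\end{proof}

Say that $x$ \emph{opens gate $k$} if $z_k\ge a$ and $\|\Pi_kx\|\le1$.

\begin{lemma}\label{lem:hide}
Let $1\le k<K$. Suppose that $\|x\|>2R$, or that $|z_j|<a$ for all $j>k$.
\begin{enumerate}
\item[(a)] If $i\equiv k\pmod 2$, then $F_i=F_i^{(k)}$ near $x$.
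\item[(b)] If $i\not\equiv k\pmod 2$ and $x$ does not open gate $k$, then $F_i=F_i^{(k-1)}$ near $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\|x\|>2R$, all these functions equal $\frac12\|\cdot\|^2$ near $x$. Otherwise the following hold near $x$. For $j>k$, we have $\varphi(z_j)=0$ and $W'(z_j)=z_j$. Hence $P_j^{(K)}=P_j^{(k)}$ for $j\le k$. For $j\ge k+2$, we have $P_j^{(K)}\ge(z_{k+1}-1)^2>\frac14$, so $H_j^{(K)}=0$. This proves (a).

For (b), it suffices to show that bump $k+1$ vanishes and that $H_j^{(k)}=H_j^{(k-1)}$ for $j<k$. If $z_k<a$, then $P_{k+1}^{(K)}\ge(z_k-1)^2>\frac14$ and $P_j^{(k)}=P_j^{(k-1)}$. If $\|\Pi_kx\|>1$, then $P_{k+1}^{(K)}\ge\|\Pi_kx\|^2-a^2>\frac14$. In this case both $P_j^{(k)}$ and $P_j^{(k-1)}$ exceed $1$, so both versions of bump $j$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Scaling.} Put
\[
\gamma=\frac{8\eps}a,\qquad
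\theta=\max\Big\{\frac{\gamma\Gamma_2}L,\Big(\frac{\gamma\Gamma_{p+1}}{L_p}\Big)^{1/p}\Big\},\qquad
K=\Big\lfloor\frac\Delta{\gamma\theta}\Big\rfloor,\qquad
f_i(x)=\gamma\theta F_i(x/\theta).
\]
For large $A_p$, we have $2\le K\le N\le d/2$, and $K/N$ is bounded below by a positive constant depending only on $p$. By Lemma~\ref{lem:hard}, both assumptions hold with exact gradients. Also, $\|\nabla F\|\ge a/2$ corresponds to $\|\nabla f\|\ge4\eps$. We work with $F_i$ from now on. We condition on all random seeds of the protocol, which are independent of the $u_j$.

\emph{An ideal run.} Order the oracle calls by round, and within a round by worker. Workers do not interact within a round, so this order does not affect them. The ideal run has a level $k$, initially $1$. A call by worker $i$ at $x$ is treated in two steps.
\begin{enumerate}
\item If $i\not\equiv k\pmod2$ and $x$ opens gate $k$, increase $k$ by one. Halt if $k=K$.
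\item With the current $k$, answer from $F_i^{(k)}$ if $i\equiv k\pmod2$, and from $F_i^{(k-1)}$ otherwise.
\end{enumerate}
Up to and including the moment when the level becomes $k+1$, the run is determined by $u_1,\dots,u_k$. Given these vectors, each $u_j$ with $j>k$ is uniform on the unit sphere of a space of dimension at least $d/2$.

\emph{The ideal run is the real run.} Let $\mathcal E_1$ be the event that both of the following hold.
\begin{itemize}
\item Every call answered at a level $k$, at a point with $\|x\|\le2R$, has $|z_j|<a$ for all $j>k$.
\item If the run ends with an output $\hat x$ of norm at most $2R$, then $|\langle u_K,\hat x\rangle|<a$.
\end{itemize}
By (F2) and a union bound,
\[
\P(\mathcal E_1^c)\le2(nQ+1)K\exp\big(-a^2d/(16R^2)\big).
\]
On $\mathcal E_1$, Lemma~\ref{lem:hide} shows by induction that the real and ideal runs agree until the ideal run ends or halts. If it ends without halting, then $\|\nabla F(\hat x)\|\ge a/2$ by Lemma~\ref{lem:hard}(c).

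\emph{Each level costs $\Omega(d)$.} Charge the downlink cost of a round to the level at which its messages are sent. Let $c=a^2/20$. Condition on $u_1,\dots,u_{k-1}$, which determine the state of every party when level $k$ begins.

If at most $cd$ is charged to level $k$, then the strings that one worker receives during this level form, with separators, a ternary word of length at most $cd$. There are at most $3^{cd+1}$ such words. Fix a word and a worker $i\not\equiv k\pmod2$. Continue this worker from its current state, giving it this word and answers from $F_i^{(k-1)}$. This produces at most $Q$ query points, none of which depends on $u_k$.

If level $k$ is left after a charge of at most $cd$, then one of these points, for some worker and some word, opens gate $k$. A point that opens gate $k$ satisfies
\[
\frac{\langle u_k,\Pi_{k-1}x\rangle}{\|\Pi_{k-1}x\|}\ge\frac a{\sqrt{1+a^2}}\ge\frac a{\sqrt2}.
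\]
By (F2), this has probability at most $e^{-a^2d/8}$ for each point. Let $\mathcal E_2$ be the event that every level that is left has been charged more than $cd$. Then
\[
\P(\mathcal E_2^c)\le KnQ\,3^{cd+1}e^{-a^2d/8}\le3KnQ\,e^{-a^2d/16}.
\]

\emph{Conclusion.} We have $R^2=441K\le441N$. For large $A_p$, the condition on $d$ therefore gives $\P(\mathcal E_1\cap\mathcal E_2)\ge\frac34$. On this event, either the real downlink cost exceeds $cd(K-1)$, or the output of the scaled problem has $\|\nabla f(\hat x)\|\ge4\eps$.

Now average over the seeds as well. By Markov's inequality, the second alternative has probability at most $\frac14$. So the expected downlink cost, averaged over $u_1,\dots,u_K$, is at least $cd(K-1)/2$. Some choice of these vectors attains this average, which is at least $dN/A_p$ for large $A_p$.
\end{proof}

\section{Proof of Corollaries}
\subsection{Proof of Corollary~\ref{cor:rate}}
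\begin{proof}
With $C$ from Theorem~\ref{thm:general}, take
\begin{equation}\label{eq:params}
\begin{gathered}
\eta=\frac\eps{2L},\qquad T=\Big\lceil\frac{20L\Delta}{\eps^2}\Big\rceil,\qquad b=100C^2m\Lambda,\\
M=\text{the largest }2^k\ (k\in\Z)\text{ not exceeding }
\min\Big\{d,\ \frac{\sqrt n}{10Cm^{3/2}\Lambda},\ \frac1\eta\Big(\frac{p!\,\eps}{20L_p}\Big)^{1/p}\Big\}.
\end{gathered}
\end{equation}
Each of the three error terms in Theorem~\ref{thm:general} is then at most $\eps/20$.

The rounding in~\eqref{eq:rule} has error at most $\eta/8$. So the step has length at most $5\eta/8$, the rule is admissible, and $\langle v_t,x_{t+1}-x_t\rangle\le-\frac{3\eta}8\|v_t\|$. By $L$-smoothness,
\begin{align*}
f(x_{t+1})-f(x_t)&\le-\tfrac{3\eta}8\|v_t\|+\tfrac{5\eta}8\|v_t-\nabla f(x_t)\|+\tfrac{L\eta^2}5\\
&\le-\tfrac{3\eta}8\|\nabla f(x_t)\|+\eta\|v_t-\nabla f(x_t)\|+\tfrac{L\eta^2}5 .
\end{align*}
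Summing over $t$ and taking expectations,
\[
\E\|\nabla f(\hat x)\|\le\frac83\Big(\frac\Delta{\eta T}+\frac{3\eps}{20}+\frac{L\eta}5\Big)\le\frac83\cdot\frac{7\eps}{20}<\eps .
\]
Since $\eps^2\le L\Delta$, we have $T\lesssim L\Delta/\eps^2$ and $T\eta\lesssim\Delta/\eps$. Hence
\[
\frac{dT}M\lesssim\frac{L\Delta}{\eps^2}+m^{3/2}\Lambda\frac{dL\Delta}{\sqrt n\,\eps^2}+\frac{d\Delta}\eps\Big(\frac{L_p}{p!\,\eps}\Big)^{1/p}.
\]
The cost and the number of calls now follow from Theorem~\ref{thm:general} with $\nu=2\sigma/\eps$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:analytic}}
\begin{proof}
For the chosen $p$, we have $(L_p/(p!\,\eps))^{1/p}=(A/\eps)^{1/p}/R_0\le e/R_0$. Substitute this into Corollary~\ref{cor:rate}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tight}}
\begin{proof}
Since $\chi\ge1$, we have $N=\Delta L_p^{1/p}\eps^{-1-1/p}$ and $L\Delta/\eps^2=\chi N\ge1$. Corollary~\ref{cor:rate} gives the cost
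\[
\tilde O\big(d+dN+dN\chi/\sqrt n+\chi N\big)=\tilde O(dN).
\]
Exact gradients satisfy Assumption~\ref{ass:main} for every $\sigma\ge0$, so Theorem~\ref{thm:lower} gives the lower bound $dN/A_p$.
\end{proof}

\end{document}
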